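# Concurrent Game Structures with Nested Roles: Fractional-Exponential Model Checking under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent game structures with roles list their transitions up to permutations of the agents within each role, and ATL can be model checked in time polynomial in the length of this list. We show how far this extends to other symmetries of the agents. If roles are nested to a fixed depth $h\ge2$, inputs of length $N$ can be checked in time $\exp^{h-1}((\ln^{h-1}N)^c)$ for every $c>2$ and, under the Exponential Time Hypothesis (ETH), for no $c<2$. For unbounded depth, and for arbitrary permutation groups of agents, the complexity lies between two fractional iterates of the exponential function, the lower bound again assuming ETH. For monotone circuits, the fractional-exponential lower bound is unconditional.

## 1 Introduction

Model checking ATL [2] takes polynomial time when all joint actions are listed, but the list is exponential in the number of agents. Describing the transitions by formulas or by modules shortens the input, and makes the problem $\Delta^{\mathsf P}_3$-complete [12] or $\mathsf{EXPTIME}$-complete [10], respectively. Pedersen, Dyrkolbotn, Kaźmierczak and Parmann [16] found a compression without such a penalty. Their structures with *roles* record only how many agents of each role take each action. A formula of length $l$ can be checked on $e$ such transitions in time $O(le^2)$.

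A structure with roles has one transition for each orbit of joint actions under a product of symmetric groups. Many systems have other symmetries. In a sensor network, for instance, whole clusters of sensors may be interchangeable. One would hope that model checking stays polynomial in the number of orbits.

We prove that, under ETH, this fails as soon as roles are nested, and we determine the cost of each level of nesting. Without a bound on the depth, the cost exceeds every quasi-polynomial, and yet no group of agent permutations makes it exponential. There are constants $0<\alpha<\beta<1$ such that the $\beta$-th iterate of $\exp$ bounds the running time for all groups, while under ETH the $\alpha$-th iterate does not suffice even for nested roles. Under ETH, the problem is thus neither in $\mathsf P$ nor $\mathsf{NP}$-hard. The lower bounds use two states, two actions and the formula $\langle\!\langle A\rangle\!\rangle\bigcirc p$.

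Section 2 defines the structures and encodes satisfiability in them, Section 3 proves the complexity bounds, and Section 4 discusses related work.

## 2 Symmetry-based semantics for ATL

We write $[n]=\{1,\dots,n\}$, and $\mu(m,t)=\binom{m+t-1}{m}$ for the number of multisets of size $m$ over $t$ elements. We often use
$$2^{\min(m,\,t-1)}\le\mu(m,t)\le\min\big(t^m,(m+1)^{t-1}\big).$$

**Definition 1.** A *frame* $U$ consists of a finite set of agents, a number $d_a\ge2$ of actions for each agent $a$, and a group $\Gamma$ of permutations of the agents that preserves these numbers.

- A *tuple* gives each agent $a$ an element of $[d_a]\cup\{*\}$. It is *complete* if it has no star.
- A *profile* is a $\Gamma$-orbit of tuples. We write $x(U)$ for the number of complete profiles and $y(U)$ for the number of all profiles.
- The set $ext(F)$ consists of the complete profiles obtained from a tuple in $F$ by replacing its stars with actions.
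- The *shape* of a profile is the orbit of its set of starred agents. For a coalition $A$, an *$A$-profile* is a profile containing a tuple that is starred exactly outside $A$.

**Definition 2.** A *structure with symmetries* has agents $\mathcal A$ and a finite set $Q$ of states labelled with propositions. Each state $q$ has a frame $U_q$ on a subset of $\mathcal A$, and a map $\delta_q$ from the complete profiles of $U_q$ to $Q$. Agents outside $U_q$ have just one action at $q$.

Formulas are evaluated in the ordinary concurrent game structure in which a complete tuple leads to the state assigned to its orbit. As an input, a structure is given by generators of each group and by one tuple from each complete profile, with its successor. It has $e=\sum_qx(U_q)$ transitions. We write $N$ for the total length of the structure and the formula, so $e\le N$.

Consider a frame with $n$ agents and $x(U)\le x$. Within each orbit of agents, the number taking any given action is an invariant of a profile. Also, every tuple arises by starring part of a complete one. Hence
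$$n+1\le x,\qquad d_a\le x,\qquad y(U)\le2^nx\le4^x,\tag{1}$$
and there are at most $\log_2x$ orbits of agents.

**Definition 3.** A *hierarchy* of depth $0$ is a frame with one agent. If $U_1,\dots,U_r$ are hierarchies of depth at most $h$, then $U=\langle n_1U_1,\dots,n_rU_r\rangle$ is a hierarchy of depth at most $h+1$. Its $i$-th *role* consists of $n_i\ge1$ disjoint copies of $U_i$. Its group $\prod_i\Gamma_i\wr\mathrm{Sym}(n_i)$ acts independently inside each copy and permutes the copies in each role.

A hierarchy is specified in an input by its tree of copies. The structures of [16] are those of depth at most $1$. A profile of $U$ has a multiset of $n_i$ profiles of $U_i$ for each role, and likewise for shapes. Thus
$$x(U)=\prod_i\mu(n_i,x(U_i)),\qquad y(U)=\prod_i\mu(n_i,y(U_i)).\tag{2}$$

**Example 1 (Clustered sensor networks).** A *sensor* is an agent with two actions: it signals or stays silent. Let $C_b$ be a single role of $b$ sensors. Suppose that a network has $m$ such clusters, and raises an alarm when enough clusters have enough signalling sensors. With one role per cluster we need $(b+1)^m$ transitions. The hierarchy $\langle mC_b\rangle$ needs only $\binom{m+b}{b}$.

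A profile of $C_b$ is an interval $[i,j]\subseteq[0,b]$, meaning that $i$ sensors signal and $j-i$ are starred. So $x(C_b)=b+1$ and $y(C_b)=\binom{b+2}{2}$. A coalition in the network chooses a multiset of intervals, while the transition function sees only a multiset of points.

The polynomial bound in [16] rests on the fact that a coalition has no more profiles than there are transitions. The example suggests that nesting destroys this. To obtain a lower bound for all algorithms, we first show that none of a coalition's profiles is redundant.

**Lemma 1.** *The shapes of a hierarchy can be linearly ordered so that, whenever $G\ne F$ and $ext(G)\subseteq ext(F)$, the shape of $G$ strictly precedes that of $F$. In particular, distinct profiles have distinct sets of extensions, and these sets are incomparable if the shapes are equal.*

*Proof.* We use induction on the depth. For one agent, put the unstarred shape first.

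Next consider a single role $\langle mV\rangle$, with the shapes of $V$ already ordered. Write $F(\sigma)$ for the multiplicity in $F$ of a profile $\sigma$ of $V$. The copies of $V$ are completed independently. So, for a profile $\tau$ of $V$, the least number of members of $ext(\tau)$ in an extension of $F$ is
$$g_F(\tau)=\sum_{\sigma:\ ext(\sigma)\subseteq ext(\tau)}F(\sigma).$$
If $ext(G)\subseteq ext(F)$, then $g_G\ge g_F$.

Let $\kappa$ be the first shape of a profile on which $F$ and $G$ differ, and let $\tau$ have shape $\kappa$. Every $\sigma\ne\tau$ in the sum has an earlier shape, so $F(\sigma)=G(\sigma)$. It follows that $G(\tau)\ge F(\tau)$, with strict inequality for at least one such $\tau$. Hence $G$ has more members of shape $\kappa$ than $F$, and equally many of each earlier shape. We can therefore order the shapes of $\langle mV\rangle$ lexicographically by their multiplicities, larger ones first.

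With several roles, $ext(F)$ is a product of non-empty sets, so an inclusion holds role by role. A lexicographic order over the roles completes the proof. ∎

We can now store one truth value for every profile of a hierarchy, at the price of one more level.

**Lemma 2.** *Let $V$ be a hierarchy of depth $h\ge1$ whose agents are sensors, and let $\chi$ be a 3-CNF with $v\le y(V)$ variables. In time polynomial in $(v+1)^{x(V)}$ and the sizes of $V$ and $\chi$, we can construct a coalition $A$ and a structure of depth $h+1$, with two states and at most two actions per agent, such that*
$$q_0\models\langle\!\langle A\rangle\!\rangle\bigcirc p\quad\text{iff}\quad\chi\text{ is satisfiable.}$$

*Proof.* Form $V^+$ by adding to $V$ a role with one sensor, the *flag*, whose actions we call $0$ and $1$. The frame at $q_0$ is
$$U=\langle vV^+,vV^+,vV^+\rangle,\qquad x(U)\le(v+1)^{6x(V)}.$$
We call the copies of $V^+$ *clusters*.

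Choose distinct profiles $\tau_1,\dots,\tau_v$ of $V$, in order of non-decreasing $|ext(\tau_j)|$. Let $T$ be the multiset they form, which is a profile of $\langle vV\rangle$. Put
$$D_j=\{i: ext(\tau_i)\subseteq ext(\tau_j)\}.$$
By Lemma 1, $j\in D_j\subseteq[j]$. In the $j$-th cluster of each role, $A$ contains the flag and the unstarred agents of a fixed tuple in $\tau_j$.

A role *reveals* the value $b$ for variable $j$ if exactly $|D_j|$ of its clusters have their $V$-part in $ext(\tau_j)$, and the flags of these clusters sum to $b$ modulo $2$. A complete profile of $U$ is *good* if:

1. in each role, the multiset of $V$-parts belongs to $ext(T)$;
2. no two roles reveal different values for the same variable;
3. no clause of $\chi$ has all its literals revealed to be false.

Good profiles lead to an absorbing state $q_1$, the only state satisfying $p$. All other profiles lead to $q_0$. The time bound holds because $V$ has at most $4^{x(V)}$ profiles, and condition 1 is a bipartite matching problem.

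Suppose that in some role the $V$-parts of $A$'s move form $T$. Let $z_i$ be the flag of the cluster playing $\tau_i$. We say that the role *encodes* the assignment
$$u_j=\sum_{i\in D_j}z_i\pmod 2.$$
This linear system is triangular with unit diagonal, so every assignment can be encoded. The clusters indexed by $D_j$ always end up in $ext(\tau_j)$, and the opponents can keep every other cluster out of it. Thus the role never reveals a value other than $u_j$ for variable $j$, and the opponents can make it reveal $u_j$ for any one $j$ of their choice.

If $\chi$ is satisfiable, $A$ encodes the same satisfying assignment in all three roles. Every extension is then good.

Conversely, suppose that all extensions of some move of $A$ are good. In any role, let $G$ be the multiset of its $V$-parts. Condition 1 gives $ext(G)\subseteq ext(T)$. Since $G$ and $T$ have the same shape, Lemma 1 gives $G=T$. So each role encodes an assignment. The opponents can query one variable in each role, independently. By condition 2 the three assignments agree, and by condition 3 they satisfy $\chi$. ∎

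**Example 2 (Clustered sensor networks contd.).** Take $V=C_b$ with $b=\lceil\sqrt{2v}\rceil$, so that variables correspond to intervals. Then $v$ variables fit into a network of depth $2$ with only $2^{O(\sqrt v\log v)}$ transitions.

## 3 Model checking and the number of profiles

The cost of model checking is governed by how large $y(U)$ can be in terms of $x(U)$. For real $x\ge2$, let $Y_h(x)$ be the largest $y(U)$ among hierarchies of depth at most $h$ with $x(U)\le x$. Define $Y_\infty(x)$ in the same way for all hierarchies, and $Y(x)$ for all frames. These functions are non-decreasing and exceed $x$.

We need two scales of growth. With superscripts on $\exp$ and $\ln$ denoting iteration, the first is
$$E_h^c(t)=\exp^{h-1}\big((\ln^{h-1}t)^c\big).$$
Thus $E_1^c(t)=t^c$ and $E_2^c(t)=\exp((\ln t)^c)$. We have $\ln E_{h+1}^c(t)=E_h^c(\ln t)$ and $E_h^c\circ E_h^{c'}=E_h^{cc'}$. Taking $h-1$ logarithms shows that, for $0<c<c'$, constant $k$ and large $t$,
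$$k\ln t\cdot E_h^c(kt)\le E_h^{c'}(t),\qquad\text{and if }h\ge2,\quad E_h^c(t^k)^k\le E_h^{c'}(t).\tag{3}$$

The second scale uses the generalized logarithm of [6]: $\psi(t)=t$ on $[0,1]$, and $\psi(t)=1+\psi(\ln t)$ for $t\ge1$. This is an increasing continuous bijection of $[0,\infty)$. For real $\alpha\ge0$, put
$$\exp^\alpha(t)=\psi^{-1}(\psi(t)+\alpha).$$
Then $\exp^1=\exp$ and $\exp^\alpha\circ\exp^\beta=\exp^{\alpha+\beta}$. For large $t$ we have $\psi(t^c)-\psi(t)=\psi(\ln\ln t+\ln c)-\psi(\ln\ln t)$, and $\psi'$ tends to $0$. Applying this at $\ln^{h-1}t$ gives
$$\psi(E_h^c(t))=\psi(t)+o(1)\qquad\text{for all fixed }h\ge1,\ c>0.\tag{4}$$
So for $0<\alpha<1$, the function $\exp^\alpha$ eventually exceeds every $E_h^c$, but is at most $\exp(t^{o(1)})$.

### 3.1 Counting with nested roles

**Lemma 3.** *Fix $h\ge1$ and $c>1/2$. For every large $v$ we can compute, in time polynomial in $v$, a hierarchy $V_h(v)$ of sensors with depth $h$, at least $v$ profiles, and at most $E_h^c(v)$ complete profiles. In particular, $Y_2$ eventually exceeds every polynomial.*

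*Proof.* Take $V_1(v)=C_{\lceil\sqrt{2v}\rceil}$. With $m=\lceil\log_2v\rceil$, take $V_{h+1}(v)=\langle mV_h(m+1)\rangle$. This has at least $\mu(m,m+1)\ge2^m\ge v$ profiles. For $1/2<c<c'$, induction and (3) give
$$\ln x(V_{h+1}(v))\le\ln(m+1)\,E_h^c(m+1)\le E_h^{c'}(\ln v)=\ln E_{h+1}^{c'}(v).\qquad∎$$

**Lemma 4.** *Let $\ell=\log_2x$. For $1\le h\le\infty$, with $\infty-1=\infty$,*
$$\log_2Y_h(x)\le\ell^3\,Y_{h-1}(\ell+1).\tag{5}$$
*For finite $h\ge 1$ and $c>2$, we have $Y_h(x)\le E_h^c(x)$ for large $x$.*

*Proof.* View a hierarchy $U$ with $x(U)\le x$ as a tree. Call a node *heavy* if it is the root or has more than $\ell+1$ complete profiles of its own, and *light* otherwise. Ancestors of heavy nodes are heavy. If an orbit consists of $m$ nodes with $t$ complete profiles each, then $\mu(m,t)\le x$. Hence an orbit of heavy nodes has at most $\ell$ members.

Partition the agents into *pieces*, each either a heavy leaf or a role of light nodes with a heavy parent. The pieces form at most $\ell$ orbits, each with at most $\ell$ members. By (1), every piece has at most $x^{Y_{h-1}(\ell+1)}$ profiles. The group of $U$ contains the product of the groups of the pieces, which proves (5).

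For depth $1$, we have $\mu(m,d+1)=\mu(m,d)(m+d)/d\le\mu(m,d)^2$. So $Y_1(x)\le x^2$.

For depth $2$, consider a role $\langle mV\rangle$ with $t=x(V)$, and put $k=\min(m,t-1)\le\ell$. The role has at most $\mu(m,t^2)$ profiles. If $k=m$, this is at most $t^{2m}\le\mu(m,t)^{2k}$. Otherwise Bernoulli's inequality gives
$$\mu(m,t^2)=\prod_{j=1}^m\Big(1+\frac{t^2-1}j\Big)\le\prod_{j=1}^m\Big(1+\frac{t-1}j\Big)^{t+1}=\mu(m,t)^{k+2}.$$
Multiplying over the roles, $Y_2(x)\le x^{3\ell}$. The bound for $h\ge3$ follows by induction from (5) and (3). ∎

### 3.2 Counting with arbitrary symmetries

A recurrence like (5) holds for every group. We use two published results.

- A primitive group of degree $m$ that does not contain $\mathrm{Alt}(m)$ has order less than $50m^{\sqrt m}$ (Maróti [13]).
- If a subgroup of a product of finite non-abelian simple groups projects onto every factor, then the factors can be partitioned so that the subgroup is a direct product of full diagonal subgroups, one for each part (Scott [17]).

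**Lemma 5.** *For large $x$ and $\ell=\log_2x$,*
$$\ln Y(x)\le Y(\ell^7)^2\qquad\text{and}\qquad\ln Y(x)\le x^{o(1)}.$$

*Proof.* Let $U$ be a frame with group $\Gamma$ and $x(U)\le x$. A subgroup of index $k$ has at most $kx$ orbits on complete tuples. Moreover, if $\Gamma$ permutes a family of disjoint sets of agents, $m$ of which have size $s$, then
$$\binom{m+s}{s}\le x,\qquad\text{and so}\quad\min(m,s)\le\ell.\tag{6}$$
To see this, count the agents taking action $2$ in each set. The multiset of these counts is an invariant of a profile.

*Step 1: dividing the agents into cells.* In each orbit of more than $\ell^4$ agents, take a maximal chain of block systems. The last system with blocks of size at most $\ell$ gives the *small blocks*, and the next one gives the *big blocks*. By (6), the orbit has at most $\ell$ big blocks. Each big block therefore consists of $m>\ell^2$ small blocks, on which its stabilizer induces a primitive group $J$.

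Consider the tuples with action $2$ on a union of small blocks inside this big block, and action $1$ elsewhere. They show that $J$ has at most $x$ orbits on sets of small blocks. So $|J|\ge2^{m-\ell}>50m^{\sqrt m}$, and $J$ contains $\mathrm{Alt}(m)$.

Let $\Delta$ consist of the elements of $\Gamma$ that fix every big block and permute its small blocks evenly. This subgroup is normal and has index at most $(2\ell)^{\ell^2}<m!/2$. Its image in $J$ is thus a non-trivial normal subgroup, and equals $\mathrm{Alt}(m)$.

By Scott's lemma, the big blocks fall into at most $\ell^2$ *classes*. The actions of $\Delta$ on small blocks are independent for different classes, and are linked by isomorphisms within a class. Since $m>6$, these isomorphisms come from bijections between small blocks. Merge corresponding small blocks into *cells*. Class $i$ then has $m_i>\ell^2$ cells of a common size $s_i$, and $\Delta$ induces $\prod_i\mathrm{Alt}(m_i)$ on the cells.

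Two small blocks lie in the same cell exactly when they have the same stabilizer in $\Delta$. As $\Delta$ is normal, $\Gamma$ permutes the cells. So (6) gives
$$s_i\le\ell,\qquad(m_i/s_i)^{s_i}\le x.\tag{7}$$
From now on we restrict $\Delta$ to the union of the cells.

*Step 2: moving cells rigidly.* Choose a prime $\lambda$ with $\ell<\lambda\le2\ell$. Every $\lambda$-cycle of cells in a class is induced by an element of $\Delta$ whose order is a power of $\lambda$. Cells have fewer than $\lambda$ agents. Hence this element fixes all other cells pointwise and has order exactly $\lambda$.

In class $i$, choose as many such cycles as possible that share one cell $B_i$ and are otherwise disjoint. There are at least two, and they *cover* all but fewer than $2\ell$ cells. Use the powers of the chosen elements to identify each covered cell with $B_i$. These elements then move cells *rigidly*, that is, respecting the identifications. The commutator of two of the cycles is a 3-cycle, and its conjugates link all covered cells. Therefore $\Delta$ contains every rigid even permutation of the covered cells of the class.

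*Step 3: the group inside a cell.* Let $K\le\Delta$ be the subgroup fixing each cell as a set. An element $g\in K$ has a component $g_c\in\mathrm{Sym}(B_i)$ at each covered cell $c$ of class $i$. For three distinct such cells, put
$$M_i=\{g_c: g\in K\text{ is trivial outside }c\cup c'\cup c''\}.$$
By Step 2, this group does not depend on the three cells. Take any $g\in K$ and a rigid 3-cycle $\rho$ sending $c'$ to $c$. The element $g\rho g^{-1}\rho^{-1}$ is trivial outside three cells, so
$$g_cg_{c'}^{-1}\in M_i.\tag{8}$$

Reserve two covered cells in each class, and call the other $k_i$ covered cells *main*. The number $R$ of agents of $U$ outside the main cells is at most $\ell^5+\ell^3(2\ell+2)\le2\ell^5$. Let $W=\prod_iM_i\wr\mathrm{Alt}(k_i)$ act on the main cells. We have two comparisons.

- Every element of $W$ is the restriction of an element of $\Gamma$. This follows by taking the reserved cells as $c',c''$.
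- The pointwise stabilizer in $\Delta$ of the non-main cells lies in $W$. Indeed, an element of it becomes an element of $K$ after a rigid even permutation of the main cells of each class. We then apply (8) with $c'$ reserved.

*Step 4: counting.* Let $V_i$ be the frame on $B_i$ with group $M_i$. The stabilizer just considered has index at most $x^R$ in $\Delta$. Hence
$$\mu(k_i,x(V_i))\le x^R(2\ell)^{\ell^2}x\le2^{3\ell^6}.$$
It follows that $k_i\le3\ell^6$ or $x(V_i)\le\ell^7$.

Let $y_i$ be the number of orbits of $M_i\wr\mathrm{Alt}(k_i)$ on tuples. The first comparison gives $y(U)\le(x+1)^R\prod_iy_i$, and
$$y_i\le(x+1)^{\ell k_i},\qquad y_i\le2\mu(k_i,y(V_i))\le x^{y(V_i)}.\tag{9}$$
Use the first bound when $k_i\le3\ell^6$, and the second otherwise. Then
$$\log_2y(U)\le O(\ell^{10})+\ell^3Y(\ell^7)\le Y(\ell^7)^2.$$

For the other claim, use the first bound in (9) when $k_i\le2^{\sqrt\ell}$. For larger $k_i$, (7) gives $s_i\le2\sqrt\ell$, and each agent of $V_i$ has at most $x(V_i)\le\ell^7$ actions. So $y(V_i)\le(\ell^7+1)^{2\sqrt\ell}$, and we use the second bound. Altogether, $\log_2y(U)\le2^{O(\sqrt\ell\log\ell)}=x^{o(1)}$. ∎

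These recurrences say that the extremal functions nearly commute with $\exp$. This is why fractional iterates appear.

**Proposition 1.** *There are constants $0<\alpha_0\le\beta_0<1$ such that, for all large $x$,*
$$\exp^{\alpha_0}(x)\le Y_\infty(x)\le Y(x)\le\exp^{\beta_0}(x).$$

*Proof.* For the lower bound, put $z=(\ln x)^{1/3}$. Take a hierarchy $V$ with $x(V)\le z$ and $y=y(V)=Y_\infty(z)\le4^z$. For large $x$, the hierarchy $\langle2yV\rangle$ has at most $(2y+1)^z\le x$ complete profiles. It has $\binom{3y-1}{y-1}\ge3^{y-1}\ge\exp(y)$ profiles in all. Thus $\ln Y_\infty(x)\ge Y_\infty(z)$. Also $\ln(x^4)\le z^4$. The function
$$L(x)=\psi(Y_\infty(x))-\psi(x^4)$$
therefore satisfies $L(x)\ge L(z)$ for large $x$.

Fix a sufficiently large $x_0$. Iterating $x\mapsto z$ brings any $x\ge x_0$ into $[x_0,\exp(x_0^3)]$. On this compact interval, Lemma 3 gives $L(x)\ge\psi(x^5)-\psi(x^4)$. The right side is continuous and positive, so it has a minimum $\alpha_0>0$. Hence $\psi(Y_\infty(x))\ge\psi(x)+\alpha_0$ for all $x\ge x_0$.

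For the upper bound, put $z=(\log_2x)^7$ instead. For large $x$, Lemma 5 gives $\ln(Y(x)^3)\le Y(z)^3$, and we have $\ln(x^{1/8})\ge z^{1/8}$. So
$$H(x)=\psi(Y(x)^3)-\psi(x^{1/8})$$
satisfies $H(x)\le H(z)$. Iteration brings any $x\ge x_0$ into $[x_0,2^{x_0^{1/7}}]$. There the second part of Lemma 5 gives $Y(x)^3\le\exp(x^{1/9})$, and hence
$$H(x)\le1+\psi(x^{1/9})-\psi(x^{1/8}).$$
The right side has a maximum $\beta_0<1$ on that interval. Thus $\psi(Y(x))\le\psi(x)+\beta_0$ for all $x\ge x_0$. ∎

### 3.3 Model checking using symmetries

**Proposition 2.** *ATL model checking takes time $Y_h(N)^{O(1)}$ on hierarchies of depth at most $h\le\infty$, and time $Y(N)^{O(1)}$ on arbitrary frames.*

*Proof.* At each state, generate one tuple from every profile. To do so, start with the all-star tuple, replace one star at a time, and discard duplicates. The set $ext(F)$ of an incomplete profile is the union of the corresponding sets for its one-step refinements.

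A coalition $A$ can enforce $Q'$ at $q$ exactly when $\delta_q(ext(F))\subseteq Q'$ for some $A$-profile $F$. The fixed point algorithm of [2] makes polynomially many such tests.

It remains to decide whether two tuples, or two sets of agents, lie in the same orbit. For a hierarchy we sort the nested multisets. In general this is String Isomorphism, which Babai [3] solves in time $\exp((\ln N)^{O(1)})$ for a group given by generators. By Proposition 1, this is at most $Y(N)$ for large $N$. ∎

We use ETH [11] through its consequence that 3-SAT with $v$ variables has no deterministic $2^{o(v)}$-time algorithm. The lower bounds in the next two theorems hold already for two states, at most two actions per agent, and formulas $\langle\!\langle A\rangle\!\rangle\bigcirc p$.

**Theorem 1.** *Fix $h\ge2$. On hierarchies of depth at most $h$, ATL can be model checked in time $O(E_h^c(N))$ for every $c>2$. Under ETH, this is impossible for every $c<2$.*

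*Proof.* The upper bound follows from Proposition 2, Lemma 4 and (3).

Given $0<c<2$, choose $\gamma\in(1/2,1)$ with $c\gamma<1$. Apply Lemma 2 to a 3-CNF with $v$ variables and to $V_{h-1}(v)$. By Lemma 3 and (3), the construction time and $N$ are at most $\exp(E_{h-1}^\gamma(v))=2^{o(v)}$. The assumed algorithm then decides satisfiability in time of order
$$E_h^c(N)\le\exp\big(E_{h-1}^{c\gamma}(v)\big)=2^{o(v)}.\qquad∎$$

For unbounded depth, we show that enumerating the profiles is optimal under ETH, up to a quasi-polynomial change in the input length.

**Theorem 2.** *There are constants $0<\alpha<\beta<1$ with the following properties.*

1. *On arbitrary structures with symmetries, ATL can be model checked in time $O(\exp^\beta(N))$.*
2. *Under ETH, it cannot be model checked on hierarchies in time $Y_\infty(\exp((\ln N)^{1/5}))^{O(1)}$. In particular, time $O(\exp^\alpha(N))$ does not suffice.*

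*Proof.* Take $0<\alpha<\alpha_0$ and $\beta_0<\beta<1$. Part 1 follows from Propositions 1 and 2 and (4).

For part 2, note that replacing an agent with $d$ actions by $C_{d-1}$ preserves $x$ and does not decrease $y$. So $Y_\infty$ is attained by hierarchies of sensors.

Given a 3-CNF with $v$ variables, compute for $t=2,3,\dots$ a hierarchy of sensors with exactly $t$ complete profiles and as many profiles as possible. By (2), it suffices to try a single sensor, $\langle mV\rangle$ with $m\ge2$, and $\langle1V,1V'\rangle$, where $V,V'$ were found earlier. Stop at the first $t$ that gives at least $v$ profiles. Then
$$Y_\infty(t-1)<v\le4^t,\qquad t=O(\sqrt v).\tag{10}$$
This search takes time polynomial in $v$. Applying Lemma 2 takes time $\exp(O(t\ln v))=2^{o(v)}$, and gives an instance with $\ln N=O(t^2)$.

Put $X=\exp((\ln N)^{1/5})$ and $w=\sqrt{t-1}$. For large $v$ we have $\log_2X+1\le w$. Placing two copies of a hierarchy in separate roles squares both $x$ and $y$, so $Y_\infty(w)^2\le Y_\infty(t-1)<v$. Lemma 3 gives $w^6\le Y_\infty(w)$. By (5),
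$$\log_2Y_\infty(X)\le w^3Y_\infty(w)\le Y_\infty(w)^{3/2}<v^{3/4}.$$
An algorithm running in time $Y_\infty(X)^{O(1)}$ would thus refute ETH.

Finally, (4) gives $\psi(X)=\psi(N)-o(1)$. So $Y_\infty(X)\ge\exp^\alpha(N)$ for large $N$. ∎

Since $\exp^\beta(v^k)=\exp(v^{o(1)})$ for every fixed $k$, part 1 also shows that the problem is not $\mathsf{NP}$-hard unless ETH fails.

The standard algorithm evaluates $\langle\!\langle A\rangle\!\rangle\bigcirc p$ by conjunctions and disjunctions of bits $b_P$, where $b_P$ says whether the complete profile $P$ leads to a $p$-state. For computations of this kind we need no hypothesis, however much they share intermediate results.

**Proposition 3.** *For $\alpha$ as above, there are arbitrarily large hierarchies $U$ of sensors, with coalitions $A$, for which every monotone circuit computing*
$$\bigvee_{A\text{-profiles }F}\ \bigwedge_{P\in ext(F)}b_P$$
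*has at least $\exp^\alpha(x(U))$ binary gates.*

*Proof.* Alon and Boppana [1] show that, for a suitable $k=k(m)$, detecting $k$-cliques in $m$-vertex graphs requires monotone circuits of size $\exp(m^{\Omega(1)})$. The usual 3-CNF encoding of this problem has $v=O(m^2)$ variables. It consists of fixed clauses and, for each missing edge, clauses forbidding the choice of both endpoints.

Apply Lemma 2 with the hierarchy found in (10). Neither $U$ nor $A$ depends on the graph. Whether a given profile is good is either a constant or a conjunction of edge variables. So a circuit of size $s$ for the displayed function gives a monotone clique circuit of size $O(sm^2)$, and $s\ge\exp(v^{\Omega(1)})$. By (4), (10) and Proposition 1,
$$\psi(s)\ge1+\psi(t)+\alpha_0-o(1).$$
On the other hand, $\ln x(U)=O(t^2)$ gives $\psi(x(U))\le1+\psi(t)+o(1)$. The claim follows since $\alpha<\alpha_0$. ∎

## 4 Conclusions, related and future work

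Under ETH, the polynomial bound of [16] holds for one level of roles and for no more. Further symmetry still shortens a model, but a coalition that cuts across the symmetry can have far more relevant moves than the model has transitions. For a coalition preserved by the group this cannot happen, since restricting complete profiles to the coalition then maps onto its profiles.

The closest work is [16] and its extension to norms [15]. De Masellis and Goranko [7] treat homogeneous agents with transitions given by arithmetical guards. Evangelidis and Parker [8] reduce stochastic games by orbits of joint actions, using full symmetric groups on sets of players that lie on one side of the coalition. Wreath products already occur in the symmetry reduction of state spaces [5]. We know of no earlier superpolynomial lower bound for ATL in terms of the number of action orbits, and of no subexponential upper bound covering all groups.

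Several tools come from elsewhere. The counting inequalities at the start of Lemma 5 follow Babai and Pyber [4], and obtaining 3-cycles from commutators is classical. The decomposition into cells resembles the analysis by Falque and Thiéry [9] of infinite groups with polynomially many orbits on finite sets. The comparison of three assignments in Lemma 2 is the usual consistency test of multi-prover proofs. Fractional iterates of $\exp$ appear in circuit complexity in the work of Miltersen, Vinodchandran and Watanabe [14].

Our constants $\alpha$ and $\beta$ are not explicit, and their best values remain open. We also do not know whether arbitrary groups are harder than hierarchies on this scale. Finally, our groups permute agents at a fixed state. It would be interesting to know whether the upper bound survives when symmetries may also rename actions.
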